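\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\newcommand{\s}{\mathbf{s}}
\newcommand{\h}{\mathbf{h}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bPhi}{\mathbf{\Phi}}
\newcommand{\bPi}{\mathbf{\Pi}}
\newcommand{\bdelta}{\bm{\delta}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\SMRD}{\mathrm{SMRD}}
\newcommand{\MSD}{\mathrm{MSD}}

\begin{document}

\title{The Price of Estimating the Noise Level in Censoring-Based Decentralized RLS}
\author{Claude}
\date{Autonomous unpublished manuscript}
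\maketitle

\begin{abstract}
Censoring-based decentralized recursive least-squares (CD-RLS) discards every datum whose innovation is within $\tau$ noise standard deviations. For a known noise level, Wang \emph{et al.} bounded its squared error at large times $t$ by $O((D^2+\ln t)/t)$, where $D$ is the initial error. For practical use they replaced the noise variance by a running average of squared innovations. This paper determines how much of the guarantee survives that replacement. We assume bounded i.i.d.\ regressors, Gaussian noise, no forgetting, a common initial estimate, and the step sizes of the original analysis. Let $\kappa\ge1$ be the smallest crest factor of a one-dimensional projection of the regressor. For CD-RLS-1, in every dimension and on every connected network, the worst-case coefficient of $D^2$ is exactly $t^{-(1-\tau^2/\kappa^2)_++o(1)}$. The rate $1/t$ is thus lost for every $\tau>0$. When $\tau>\kappa$, all three CD-RLS algorithms can stall for a time exponential in $D^2$. For a fixed parameter vector there is a sharp limit at $\tau=1$, that is, at a target censoring ratio of about $68.3\%$. Below it, CD-RLS-1 has mean-square deviation $O(\ln t/t)$ for every admissible regressor law. Above it, suitable laws make all three algorithms slower than any prescribed power of $t$, even when they start at the true parameter.
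\end{abstract}

\section{Introduction}

Networks that fit regression models to streaming data can save computation and communication by ignoring observations that their current estimates already predict well. Wang, Yu, Ling, Berberidis and Giannakis \cite{Wang} built three decentralized recursive least-squares algorithms on this idea, called CD-RLS-1, CD-RLS-2 and CD-RLS-3. A node keeps a datum only if its innovation exceeds $\tau$ times the noise standard deviation.

The convergence theorems of \cite{Wang} take this standard deviation as known. Since it seldom is, Section III-C of that paper proposes a running average of the squared innovations, and the synthetic experiments there use it. This creates a feedback loop. A large error raises the threshold, and a high threshold rejects the data that would reduce the error. We show that the loop changes the convergence exponents, and we find by how much.

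\subsection{Related works}

Adaptive censoring for centralized RLS is due to Berberidis, Kekatos and Giannakis \cite{Berberidis}, whose error bounds also use the true noise level. The uncensored decentralized recursion comes from \cite{Mateos}, where it is studied through an averaged system. Later analyses of distributed least squares need no averaging or independence assumptions \cite{Xie,Gan}, but they treat diffusion schemes that use all the data. Data-selective filters \cite{Diniz} set thresholds from a target update probability. Communication-censored optimization methods \cite{COLA,COKE} use threshold sequences chosen in advance. We know of no earlier upper or lower bound on the rate of censored RLS with the running threshold of \cite{Wang}.

Several of our tools are borrowed. The weighted error energy is the one used in \cite{Wang}, and its combination with a log-determinant bound goes back to Lai and Wei \cite{LaiWei}. The constant $\kappa$ is the inradius of a whitened Elfving set, an object from optimal design \cite{Elfving,Dette}. Comparing the last iterate with an earlier one is a device from stochastic gradient analysis \cite{Shamir}.

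\subsection{Our contributions and organization}

Section \ref{sec:context} states the algorithms and the assumptions under which all results hold: bounded i.i.d.\ regressors, Gaussian noise, no forgetting, a common initial estimate and a small consensus step. Section \ref{sec:exact} gives lower and upper bounds with matching exponents for the decay of the initial error of CD-RLS-1. For scalar parameters, the lower bound covers the other two algorithms as well. Section \ref{sec:stall} shows that all three can stall when $\tau>\kappa$. Section \ref{sec:setting} derives the limit $\tau=1$ and gives a remedy for CD-RLS-1. Section \ref{sec:examples} works out examples. The theorems of \cite{Wang} are not contradicted; our results show how far they extend to an estimated noise level.

\textit{Notation.} Vectors and matrices are boldface, $\|\cdot\|$ is the Euclidean or spectral norm, $\|\bu\|_{\mathbf A}^2:=\bu^T\mathbf A\bu$, and $x_+:=\max\{x,0\}$. The standard Gaussian tail function is $Q$. The letters $c$ and $C$, without a time argument, denote positive constants that may change from line to line. They may depend on the model, the algorithm parameters, and quantities fixed in a statement or proof. They never depend on time or on the size $D$ of the initial error.

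\section{Context and Algorithms}\label{sec:context}

\subsection{Problem statement}

A connected undirected graph has $J\ge1$ nodes, neighborhoods $\mathcal N_j$, and Laplacian $\bL$. In slot $t\ge1$, node $j$ observes $\h_j(t)\in\mathbb R^p$ and $x_j(t)=\h_j^T(t)\s_0+\epsilon_j(t)$.

\smallskip\noindent(\textbf{as1}) \emph{All regressors and noise samples are mutually independent, and $\epsilon_j(t)\sim\mathcal N(0,\sigma_j^2)$ with $\sigma_j>0$. Every $\h_j(t)$ has the law of a vector $\h$ with $\|\h\|\le H$ and $\bR:=E[\h\h^T]\succ\mathbf 0$.}\smallskip

Node $j$ holds an estimate $\s_j(t)$, with error $\be_j(t):=\s_j(t)-\s_0$. The errors are stacked in $\be(t)\in\mathbb R^{Jp}$. The squared mean-root deviation used in \cite{Wang} and the mean-square deviation are
\[
\SMRD(t):=\{E\|\be(t)\|\}^2\ \le\ \MSD(t):=E\|\be(t)\|^2 .
\]
We prove lower bounds for the first and upper bounds for the second, so each bound holds for both.

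\subsection{CD-RLS revisited}

Let $r_j(t):=x_j(t)-\h_j^T(t)\s_j(t-1)=\epsilon_j(t)-\h_j^T(t)\be_j(t-1)$ be the innovation. The datum is \emph{kept}, and $c_j(t)=1$, if
\begin{equation}\label{eq:rule}
|r_j(t)|>\tau\hat\sigma_j(t).
\end{equation}
Otherwise $c_j(t)=0$. A target censoring ratio $\pi^*$ is converted to $\tau>0$ through $\pi^*=1-2Q(\tau)$. Without forgetting, CD-RLS-1 is
\begin{align}
\bPhi_j(t)&=\bPhi_j(t-1)+c_j(t)\h_j(t)\h_j^T(t),\label{eq:phi}\\
\s_j(t)&=\s_j(t-1)+\bPhi_j^{-1}(t)\big[c_j(t)\h_j(t)r_j(t)-\rho\bdelta_j(t-1)\big],\label{eq:s}
\end{align}
where $\bdelta_j(t):=\sum_{j'\in\mathcal N_j}[\s_j(t)-\s_{j'}(t)]$. For $J=1$ this is the recursion of \cite{Berberidis}.

We take CD-RLS-2 and CD-RLS-3 in the form analyzed in the appendices of \cite{Wang}. A node that censors leaves its estimate unchanged. A node that keeps its datum applies \eqref{eq:phi}--\eqref{eq:s}, possibly with outdated estimates of its neighbors.

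\smallskip\noindent(\textbf{as2}) \emph{All nodes start from the same deterministic $\s(0)$, with $\bPhi_j(0)=\gamma^{-1}\bI_p$, $\gamma>0$, and a fixed $\hat\sigma_j(1)\in[0,\infty)$. The step size $\rho>0$ satisfies $\omega:=\rho\gamma\lambda_{\max}(\bL)<1$.}\smallskip

This is the step-size condition for CD-RLS-1 in \cite[Theorem 1]{Wang}. We write $D:=\|\s(0)-\s_0\|$, and $n_t$ for the number of data kept in the whole network in slots $1,\dots,t$.

\subsection{Variance estimation and the crest factor}

The estimate of \cite[Section III-C]{Wang} is $\hat\sigma_j^2(t+1)=[(t-1)\hat\sigma_j^2(t)+r_j^2(t+1)]/t$. Equivalently,
\begin{equation}\label{eq:var}
\hat\sigma_j^2(t)=\frac{S_j(t)}{t-1}\quad(t\ge2),\qquad S_j(t):=\sum_{k=2}^t r_j^2(k).
\end{equation}
It is in force throughout, except in Proposition \ref{prop:cap}.

Let $K(\bu):=\operatorname{ess\,sup}|\h^T\bu|$ be the peak value of a projection of the regressor. The root-mean-square value of that projection is $\|\bu\|_{\bR}$. Define
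\begin{equation}\label{eq:kappa}
\kappa:=\min_{\bu\ne\mathbf 0}\frac{K(\bu)}{\|\bu\|_{\bR}}\ge1,\qquad
\kappa(\bv):=\|\bv\|_{\bR^{-1}}\min_{\bu^T\bv=1}K(\bu)\quad(\bv\neq\mathbf 0).
\end{equation}
The Cauchy--Schwarz inequality gives $\kappa(\bv)\ge\kappa$, with equality when $\bv$ is parallel to $\bR\bu$ for a minimizer $\bu$ in the definition of $\kappa$. Geometrically, take the convex hull of the support of $\pm\bR^{-1/2}\h$. Its radius in the direction $\bR^{-1/2}\bv$ is $\kappa(\bv)$, and its inradius is $\kappa$.

\section{Performance Analysis}

\subsection{Exact rate at which the initial error is forgotten}\label{sec:exact}

A heuristic suggests the exponent. While the noise is negligible, the error should settle where the largest regressors barely pass the test \eqref{eq:rule}, so that $\kappa^2\|\be_j\|_{\bR}^2\approx\tau^2S_j/t$. Also $dS_j/dt\approx\|\be_j\|_{\bR}^2$. Then $S_j$ grows like $t^{\tau^2/\kappa^2}$, and the squared error decays like $t^{\tau^2/\kappa^2-1}$. The next two theorems, proved in Appendices \ref{app:lower} and \ref{app:upper}, confirm this exponent.

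\begin{theorem}\label{thm:lower}
Consider CD-RLS-1 under (as1) and (as2). Fix a unit vector $\bv$ and a number $\alpha$ with $(1-\tau^2/\kappa(\bv)^2)_+<\alpha<1$. There are $c,C>0$ with the following property. If $\s(0)-\s_0=D\bv$, then with probability at least $c$,
\begin{equation}\label{eq:lower}
\|\be(t)\|^2\ge cD^2t^{-\alpha}\qquad\text{and}\qquad n_t\le Ct^{\alpha/2}
\end{equation}
hold simultaneously for all $t\ge1$ such that $D^2t^{-\alpha}\ge C$. When $p=1$, the assertion about $\|\be(t)\|^2$ also holds for CD-RLS-2 and CD-RLS-3.
\end{theorem}

Every direction of the initial error is therefore affected. The target censoring ratio is missed as well: during this phase the network keeps $o(\sqrt t)$ data, against the intended $(1-\pi^*)Jt$.

\begin{theorem}\label{thm:upper}
Consider CD-RLS-1 under (as1) and (as2), with $\tau<\kappa$. For each $\alpha\in(0,1-\tau^2/\kappa^2)$ there is $C$ such that, for all $\s_0$ and all $t\ge2$,
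\begin{equation}\label{eq:upper}
\MSD(t)\le C\Big(\frac{D^2}{t^{\alpha}}+\frac{\ln t}{t}\Big).
\end{equation}
\end{theorem}

Let the settling time $T(D)$ be the least $T$ such that $\SMRD(t)\le1$ for all $t\ge T$ and all $\s_0$ at distance $D$ from $\s(0)$.

\begin{corollary}\label{cor:exact}
For CD-RLS-1 under (as1) and (as2), and every $\tau>0$,
\begin{equation}\label{eq:exact}
\sup_{\s_0}\frac{\SMRD(t)}{1+D^2}=t^{-(1-\tau^2/\kappa^2)_++o(1)}\qquad(t\to\infty),
\end{equation}
and the same holds for the MSD. If $\tau<\kappa$, then $T(D)=D^{2/(1-\tau^2/\kappa^2)+o(1)}$ as $D\to\infty$.
\end{corollary}

\begin{proof}
For the lower bounds, apply Theorem \ref{thm:lower} with $\kappa(\bv)=\kappa$ and with $D^2t^{-\alpha}$ of the order of a large constant. The upper bounds follow from Theorem \ref{thm:upper} when $\tau<\kappa$. For $\tau\ge\kappa$, use $\MSD(t)\le C(D^2+\ln^2t)$, which follows for every $\tau$ from \eqref{eq:EV} in Appendix \ref{app:upper}.
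\end{proof}

The exponent in \eqref{eq:exact} does not depend on $J$, the graph, $\rho$ or $\gamma$. Adding nodes or retuning these parameters within (as2) cannot improve it.

\subsection{Stalling above the critical threshold}\label{sec:stall}

The slowdown in Theorem \ref{thm:lower} requires a large initial error. When $\tau>\kappa$, the noise can itself create an error that the threshold then protects for a very long time. Let $\cJ$ be the set of all nodes for CD-RLS-1, and any single node for CD-RLS-2 and CD-RLS-3. Put $\sigma_\cJ:=\max_{j\in\cJ}\sigma_j$. The following theorem is proved in Appendix \ref{app:stall}.

\begin{theorem}\label{thm:stall}
Consider any of the three algorithms under (as1) and (as2), with $\tau>\kappa$. Let $\bv$ be a unit vector with $\Delta:=\tau\|\bv\|_{\bR}-K(\bv)>0$.

(a) There is a direction of $\s(0)-\s_0$ such that, for all large $D$, with probability at least $c$ we have $\|\be(t)\|\ge cD$ for all $t\le\exp(cD^2)$.

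(b) Suppose that $\gamma^{-1/2}\bv$ lies in the support of $\h$. Then for every fixed $\s_0$, including $\s_0=\s(0)$,
\begin{equation}\label{eq:beta}
\Pr(\|\be(t)\|\ge1)\ge t^{-\beta-o(1)},\qquad
\beta:=\frac{4}{\gamma\Delta^2}\sum_{j\in\cJ}\frac{\sigma_\cJ^2}{\sigma_j^2}.
\end{equation}
In particular, $\SMRD(t)\ge t^{-2\beta-o(1)}$ and $\MSD(t)\ge t^{-\beta-o(1)}$.
\end{theorem}

\subsection{Threshold setting}\label{sec:setting}

Since $\kappa\ge1$ always, and $\kappa=1$ is possible, the value $\tau=1$ is the limit of any guarantee that covers all regressor laws. It corresponds to $\pi^*=1-2Q(1)\approx0.683$.

\begin{corollary}\label{cor:68}
Fix the dimension, the network, the noise variances, and parameters satisfying (as2).

(a) If $\tau<1$, then CD-RLS-1 has $\MSD(t)=O(\ln t/t)$ for every $\s_0$ and every regressor law satisfying (as1).

(b) If $\tau>1$, then for each $\xi>0$ there is a regressor law satisfying (as1) under which all three algorithms have $\SMRD(t)\ge t^{-\xi}$ for every $\s_0$ and all sufficiently large $t$.
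\end{corollary}

\begin{proof}
Part (a) follows from \eqref{eq:fixed} in Appendix \ref{app:upper}, which gives this rate whenever $\tau<\kappa$. For (b), let $\bv$ be the first coordinate vector and choose $\vartheta\in(0,1)$ with $\tau\sqrt{1-\vartheta}>1$. Let $\h$ be uniform on $\{\pm A\}^p$ with probability $1-\vartheta$, and uniform on $\{\pm\gamma^{-1/2}\bv\}$ otherwise. For $A\ge\gamma^{-1/2}$ we have $\Delta\ge A(\tau\sqrt{1-\vartheta}-1)$. Hence $2\beta<\xi$ in Theorem \ref{thm:stall}(b) when $A$ is large.
\end{proof}

For CD-RLS-1, both effects disappear if the threshold is prevented from growing with the error.

\begin{proposition}\label{prop:cap}
Consider CD-RLS-1 under (as1) and (as2). In \eqref{eq:rule}, replace $\hat\sigma_j(t)$ either by $\sigma_j$ or by $\min\{\hat\sigma_j(t),\sigma_{\rm cap}\}$, where $\sigma_{\rm cap}$ is a fixed constant. Then for every $\tau>0$ there is $C$ such that $\MSD(t)\le C(D^2+\ln t)/t$ for all $\s_0$ and all $t\ge2$.
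\end{proposition}

This is proved at the end of Appendix \ref{app:upper}. It shows that the left side of \eqref{eq:exact} is $O(\ln t/t)$ when the noise level is known. The loss in \eqref{eq:exact} is therefore due to the estimate \eqref{eq:var}.

\section{Examples}\label{sec:examples}

If $\h$ is uniform on $\{\pm1\}^p$, then $K(\bu)$ is the $\ell_1$-norm of $\bu$ and $\kappa=1$ in every dimension. The uniform law on a centered cube has $\kappa=\sqrt3$, and that on a centered ball has $\kappa=\sqrt{p+2}$. Table \ref{tab} evaluates the exponent in \eqref{eq:exact} for these laws.

\begin{table}[h]
\centering
\caption{The exponent $(1-\tau^2/\kappa^2)_+$, and the target ratio at which it reaches zero.}\label{tab}
\begin{tabular}{l|ccccc|c}\hline
Regressor law & $\pi^*=0.3$ & $0.6$ & $0.7$ & $0.9$ & $0.95$ & $1-2Q(\kappa)$\\\hline
Binary & 0.85 & 0.29 & 0 & 0 & 0 & 0.683\\
Cube & 0.95 & 0.76 & 0.64 & 0.10 & 0 & 0.917\\
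Ball, $p=4$ & 0.98 & 0.88 & 0.82 & 0.55 & 0.36 & 0.986\\\hline
\end{tabular}
\end{table}

Take binary regressors and the ratio $\pi^*=0.6$ used in \cite{Wang}. The settling time of CD-RLS-1 grows like $D$ to a power of about $6.86$. With a known noise level it is $O(D^2)$.

Next take $\h$ uniform on $[-\sqrt3,\sqrt3]^p$, the value $\gamma=30$ of \cite{Wang}, and $\pi^*=0.99$. A coordinate vector $\bv$ gives $\Delta\approx0.844$, so $\beta\approx0.187$ for CD-RLS-2 and CD-RLS-3. Their SMRD eventually exceeds $t^{-0.38}$, whatever the common initial estimate.

\section{Concluding Remarks}

Under (as1) and (as2), estimating the noise level from the innovations lowers the worst-case exponent for the initial error of CD-RLS-1 from $1$ to $(1-\tau^2/\kappa^2)_+$. The asymptotic rate $O(\ln t/t)$ holds for all admissible regressor laws when $\tau<1$, and fails for some of them when $\tau>1$.

Several questions remain. We prove no upper bound for CD-RLS-2 or CD-RLS-3, and our lower bound for them when $\tau\le\kappa$ requires $p=1$. We do not claim that $\beta$ is sharp, and the rate for fixed $\s_0$ at $\tau=\kappa$ is open. Dependent regressors, such as the autoregressive ones simulated in \cite{Wang}, are not covered.

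\appendices

\section{Auxiliary Lemmas}

Let $\bPhi(k)$ be block diagonal with blocks $\bPhi_j(k)$, and write $\|\z\|_{\bL}^2:=\z^T(\bL\otimes\bI_p)\z$. Define
\begin{gather*}
V_k:=\|\be(k)\|^2_{\bPhi(k)},\qquad m_j(k):=\h_j^T(k)\bPhi_j^{-1}(k-1)\h_j(k)\le\gamma H^2,\\
W(k):=\sum_j\frac{c_j(k)r_j^2(k)}{1+2m_j(k)}+\rho(1-\omega)\|\be(k-1)\|_{\bL}^2 .
\end{gather*}
Note that $\|\be(k)\|^2\le\gamma V_k$. By connectivity, $\|\be_i(k)-\be_j(k)\|^2\le C\|\be(k)\|_{\bL}^2$ for all $i,j$.

\begin{lemma}\label{lem:energy}
For CD-RLS-1, for any censoring decisions and any $\z\in\mathbb R^{Jp}$,
\begin{equation}\label{eq:energy}
\|\be(k)-\z\|^2_{\bPhi(k)}+W(k)\le\|\be(k-1)-\z\|^2_{\bPhi(k-1)}+\sum_jc_j(k)[\epsilon_j(k)-\h_j^T(k)\z_j]^2+\frac{\rho\|\z\|_{\bL}^2}{1-\omega}.
\end{equation}
Moreover,
\begin{equation}\label{eq:logdet}
\sum_{k\le t}\sum_jc_j(k)m_j(k)\le C\ln(t+1).
\end{equation}
\end{lemma}

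\begin{proof}
Write $\be=\be(k-1)$, $\bPhi=\bPhi(k-1)$ and $\bPhi^+=\bPhi(k)$, and drop the other time arguments. Then $\be(k)=\be-(\bPhi^+)^{-1}\bg$ with $\bg_j=-c_j\h_jr_j+\rho\bdelta_j$. Expanding the square gives
\[
\|\be(k)-\z\|^2_{\bPhi^+}=\|\be-\z\|^2_{\bPhi}+\sum_jc_j\big[(\epsilon_j-\h_j^T\z_j)^2-r_j^2\big]-2\rho(\be-\z)^T(\bL\otimes\bI_p)\be+\|\bg\|^2_{(\bPhi^+)^{-1}}.
\]
The function $\|\bg\|^2_{\mathbf A^{-1}}=\max_{\bu}(2\bu^T\bg-\bu^T\mathbf A\bu)$ is subadditive in the pair $(\bg,\mathbf A)$. Splitting $\bPhi_j^+$ into $\bPhi_j/2+c_j\h_j\h_j^T$ and $\bPhi_j/2$ yields
\[
\|\bg\|^2_{(\bPhi^+)^{-1}}\le\sum_j\Big(\frac{2m_jc_jr_j^2}{1+2m_j}+2\rho^2\gamma\|\bdelta_j\|^2\Big)\le\sum_j\frac{2m_jc_jr_j^2}{1+2m_j}+2\rho\omega\|\be\|_{\bL}^2 .
\]
Now \eqref{eq:energy} follows from $2\z^T(\bL\otimes\bI_p)\be\le(1-\omega)\|\be\|_{\bL}^2+\|\z\|_{\bL}^2/(1-\omega)$. For \eqref{eq:logdet}, use $m_j\le C\ln(1+m_j)$ and
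\[
\sum_{k\le t}c_j(k)\ln(1+m_j(k))=\ln\det(\gamma\bPhi_j(t))\le p\ln(1+\gamma H^2t).\qedhere
\]
\end{proof}

The next lemma is a standard martingale bound; cf.\ \cite{Freedman}.

\begin{lemma}\label{lem:conc}
Let $X_k\in[0,M]$ be adapted, with conditional means $\bar X_k$ given the past. Let $\eta\in(0,1)$ and $x>0$. With probability at least $1-2e^{-x}$, for all $k$,
\[
\Big|\sum_{i\le k}(X_i-\bar X_i)\Big|\le\eta\sum_{i\le k}\bar X_i+\frac{Mx}{\eta}.
\]
\end{lemma}

\begin{proof}
Since $e^y\le1+y+y^2$ for $|y|\le1$, the conditional mean of $\exp(\pm\eta(X_i-\bar X_i)/M)$ is at most $\exp(\eta^2\bar X_i/M)$. Apply the maximal inequality to the two resulting nonnegative supermartingales.
\end{proof}

Given $\kappa'\in(0,\kappa)$, say that node $j$ has a \emph{hit} in slot $k$ if
\[
|\h_j^T(k)\be_j(k-1)|\ge\kappa'\|\be_j(k-1)\|_{\bR}\quad\text{and}\quad\epsilon_j(k)\,\h_j^T(k)\be_j(k-1)\le0 .
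\]
At a hit, $|r_j(k)|\ge|\h_j^T(k)\be_j(k-1)|$.

\begin{lemma}\label{lem:hit}
There is $q>0$ such that, given the past, the nodes have hits independently, each with probability at least $q$.
\end{lemma}

\begin{proof}
The function $\bu\mapsto\Pr(|\h^T\bu|>\kappa')$ is positive and lower semicontinuous on the compact set $\|\bu\|_{\bR}=1$, so its minimum is positive. The sign condition has conditional probability at least $1/2$.
\end{proof}

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}

Fix $\alpha'$ with $(1-\tau^2/\kappa(\bv)^2)_+<\alpha'<\alpha$. Put $a:=1-\alpha'$, so that $0<a<\min\{1,\tau^2/\kappa(\bv)^2\}$. We may assume that $D$ is large. The proof for CD-RLS-1 has five stages.

\textbf{Stage 1 (normalization and a good event).} Fix $\eta\in(0,1/10)$ with
\begin{equation}\label{eq:eta}
(1-9\eta)(1-\eta)^2\tau^2/\kappa(\bv)^2\ge a .
\end{equation}
Let $\bb_k:=\sum_j\bPhi_j(k)\be_j(k)$, so that $\bb_0=JD\bv/\gamma$. Divide all errors, noise samples and thresholds by $\|\bb_0\|_{\bR^{-1}}$, which is a constant multiple of $D$. The censoring decisions do not change. Now $\be(0)$ does not depend on $D$, and $\|\bb_0\|_{\bR^{-1}}=1$. By \eqref{eq:kappa}, there is $\bu$ with $\bu^T\bb_0=1$ and $K(\bu)=\kappa(\bv)$.

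We claim that, with probability at least $q^J/2$, the following hold for all $j$ and all $k\ge1$:
\begin{gather}
|\epsilon_j(k)|\le\nu_k:=C\sqrt{\ln(k+1)}/D,\label{eq:E1}\\
S_j(k+1)\ge(1-\eta)^2\sum_{i=1}^k\|\be_j(i)\|_{\bR}^2-C\quad\text{if }V_1,\dots,V_k\le V_0+1,\label{eq:E2}\\
S_j(k+1)\ge c.\label{eq:E3}
\end{gather}
Here $q$ comes from Lemma \ref{lem:hit} with $\kappa'=\kappa/2$. For a large constant $C$, \eqref{eq:E1} fails with probability at most $q^J/4$, by a union bound. The same is true of \eqref{eq:E2}, by Lemma \ref{lem:conc} applied to the bounded variables
\[
r_j^2(i+1)\,1\{|\epsilon_j(i+1)|\le1,\ V_i\le V_0+1\}.
\]
Indeed, the truncated noise is symmetric, so for large $D$ their conditional means are at least $(1-\eta)\|\be_j(i)\|_{\bR}^2$ whenever $V_i\le V_0+1$.

Finally, $\bPhi_j(1)\be_j(1)=\gamma^{-1}\be_j(0)+c_j(1)\h_j(1)\epsilon_j(1)$, so \eqref{eq:E1} implies $\|\be_j(1)\|\ge c$. With probability at least $q^J$ all nodes have a hit in slot 2, and then \eqref{eq:E3} follows. This proves the claim. From now on we argue deterministically on this event.

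\textbf{Stage 2 (energy and error).} Since $\sum_j\bdelta_j=\mathbf 0$, we have $\bb_k-\bb_{k-1}=\sum_jc_j(k)\h_j(k)\epsilon_j(k)$. Hence
\begin{equation}\label{eq:cons}
\|\bb_k-\bb_0\|\le Hn_k\nu_k .
\end{equation}
Call $T\ge1$ \emph{regular} if both of the following hold:
\begin{itemize}
\item[(i)] $\bu^T\bb_k\ge1-\eta$ and $\|\bb_k\|_{\bR^{-1}}\le1+\eta$ for all $k\le T$;
\item[(ii)] every datum kept in slots $2,\dots,T$ has $\epsilon_j^2\le\eta r_j^2/(1+2\gamma H^2)$.
\end{itemize}
In Stages 2--4, $T$ is regular, and no constant depends on $T$. Lemma \ref{lem:energy} with $\z=\mathbf 0$ gives $V_1\le V_0+1$ and
\begin{equation}\label{eq:drop}
V_k-V_{k+1}\ge(1-\eta)W(k+1)\ge0\qquad(1\le k<T).
\end{equation}
In particular, \eqref{eq:E2} applies for $k\le T$. By (i) and Cauchy--Schwarz, $(1-\eta)^2\le V_k\sum_j\|\bu\|^2_{\bPhi_j(k)}$. Thus, for $1\le k\le T$,
\begin{equation}\label{eq:Vn}
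(1-\eta)^2\le V_k\big(C+\kappa(\bv)^2n_k\big),\qquad V_k\le C(1+n_k)\|\be(k)\|^2 ,
\end{equation}
where the second bound follows from \eqref{eq:phi}.

For any node $j$, Young's inequality and (i) give, at time $k$,
\[
V_k=\be_j^T\bb_k+\sum_i(\be_i-\be_j)^T\bPhi_i\be_i\le(1+\eta)\|\be_j\|_{\bR}+\eta V_k+C(1+n_k)\|\be\|_{\bL}^2 .
\]
For $k<T$, \eqref{eq:drop} gives $\|\be(k)\|_{\bL}^2\le C(V_k-V_{k+1})$. If $x\ge y-z$ with $x,y,z\ge0$, then $x^2\ge y^2-2yz$. Therefore
\begin{equation}\label{eq:eV}
\|\be_j(k)\|_{\bR}^2\ge(1-4\eta)V_k^2-C(1+n_k)V_k(V_k-V_{k+1})\qquad(1\le k<T).
\end{equation}

\textbf{Stage 3 (a lower bound on every threshold).} Put $Y_k:=\sum_{i=1}^kV_i^2$. We show that there is a constant $k_0$ such that
\begin{equation}\label{eq:SY}
S_j(k+1)\ge(1-8\eta)Y_k\qquad(k_0\le k<T).
\end{equation}
Two rough estimates are needed.

First, by \eqref{eq:E3}, a datum kept in slot $k+1$ has $r_j^2\ge c/k$. By \eqref{eq:drop}, $n_{k+1}-n_k\le Ck(V_k-V_{k+1})$ for $k<T$. Since $V_1\ge c$ by \eqref{eq:Vn}, summation by parts gives $1+n_k\le C\sum_{i=1}^kV_i$ for $k\le T$. As $V_k$ is nonincreasing,
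\begin{equation}\label{eq:nVY}
(1+n_k)V_k\le CY_k .
\end{equation}
Also $V_k^{-2}\le C(1+n_k)^2\le CkY_k$. Hence $Y_k^2-Y_{k-1}^2\ge Y_kV_k^2\ge c/k$, and
\begin{equation}\label{eq:Ygrow}
Y_k^2\ge c\ln k\qquad(k\le T).
\end{equation}

Second, for $k<T$, \eqref{eq:drop} gives $\sum_{i=1}^k\|\be(i)\|_{\bL}^2\le C$. Using \eqref{eq:Vn}, \eqref{eq:E2} and \eqref{eq:E3}, we get for each $j$
\[
\frac{ckV_k}{1+n_k}\le\sum_{i=1}^k\|\be(i)\|^2\le C\sum_{i=1}^k\big(\|\be_j(i)\|_{\bR}^2+\|\be(i)\|_{\bL}^2\big)\le CS_j(k+1).
\]
So a datum kept in slot $k+1$ has $r_j^2\ge cV_k/(1+n_k)$. By \eqref{eq:drop},
\[
\frac{V_{k+1}}{V_k}\le1-c\,\frac{n_{k+1}-n_k}{1+n_k}\le\Big(\frac{1+n_k}{1+n_{k+1}}\Big)^{c},
\]
and consequently $V_k\le C(1+n_k)^{-c}$.

Now fix $y>0$ and consider $\sum_{i=1}^k(1+n_i)V_i(V_i-V_{i+1})$ for $k<T$. In the terms with $V_i\ge y$, the second estimate bounds $n_i$. These terms therefore sum to at most a constant $C_y$. By \eqref{eq:nVY}, the other terms sum to at most $CyY_k$. For small enough $y$, \eqref{eq:E2} and \eqref{eq:eV} give $S_j(k+1)\ge(1-7\eta)Y_k-C$. Together with \eqref{eq:Ygrow}, this proves \eqref{eq:SY}.

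\textbf{Stage 4 (the exponent).} Put $w_k:=\sqrt{k/Y_k}$. For $k_0\le k<T$, \eqref{eq:drop} and \eqref{eq:SY} give
\[
w_k^2(V_k-V_{k+1})\ge(1-9\eta)\tau^2\sum_jc_j(k+1)[1-2m_j(k+1)].
\]
Sum over $k$ and use \eqref{eq:logdet}. For $t\le T$,
\begin{equation}\label{eq:count}
(1-9\eta)\tau^2n_t\le C\ln(t+1)+\sum_{k=1}^{t-1}w_k^2(V_k-V_{k+1}).
\end{equation}
Let $\chi_k:=w_{k+1}V_{k+1}$ and $d_k:=w_{k+1}-w_k$. Monotonicity of $V_k$ gives $\chi_k\in(0,1]$. The identity $Y_{k+1}=Y_k+V_{k+1}^2$ reads $w_{k+1}^2/w_k^2=1+(1-\chi_k^2)/k$. Therefore
\begin{equation}\label{eq:dw}
0\le d_k\le(1-\chi_k^2)\frac{w_k}{2k}.
\end{equation}
By summation by parts, the sum in \eqref{eq:count} equals
\[
\frac1{V_1}-w_t^2V_t+\sum_{k<t}V_{k+1}(w_{k+1}^2-w_k^2)\le C-w_t^2V_t+2\sum_{k<t}\chi_kd_k .
\]
This has two consequences. The first is
\begin{equation}\label{eq:nw}
n_t\le C[\ln(t+1)+w_t].
\end{equation}
For the second, \eqref{eq:eta} and \eqref{eq:Vn} bound the left side of \eqref{eq:count} below by $a/V_t-C$. Since $a/V_t+w_t^2V_t\ge2\sqrt a\,w_t$ and $\sum_{k<t}d_k\le w_t$,
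\begin{equation}\label{eq:avg}
\sum_{k<t}(\chi_k-\sqrt a)d_k\ge-C\ln(t+1).
\end{equation}

The convex function $1/(1-\chi^2)$ lies above its tangent at $\chi=\sqrt a$. Thus \eqref{eq:dw} implies
\[
\frac{w_k}{2k}\ge\Big[\frac1{1-a}+\frac{2\sqrt a\,(\chi_k-\sqrt a)}{(1-a)^2}\Big]d_k .
\]
This also holds when $\chi_k=1$, because then $d_k=0$. Summing, and using \eqref{eq:avg} and $w_1\le C$, we obtain
\[
w_t\le C\ln(t+1)+\frac{\alpha'}2\sum_{k<t}\frac{w_k}k .
\]
Let $\Lambda_t:=t^{\alpha'/2}\ln(t+1)$. The discrete Gronwall inequality, \eqref{eq:nw} and \eqref{eq:Vn} now give, for $t\le T$,
\begin{equation}\label{eq:concl}
w_t\le C\Lambda_t,\qquad n_t\le C\Lambda_t,\qquad\|\be(t)\|^2\ge\frac{c}{(1+n_t)^2}\ge\frac c{\Lambda_t^2}.
\end{equation}

\textbf{Stage 5 (regularity persists).} For large $D$, $T=1$ is regular by \eqref{eq:cons}. Suppose that $T$ is regular and that $\nu_{T+1}\Lambda_{T+1}$ is below a sufficiently small constant. Since $n_{T+1}\le C\Lambda_T+J$, \eqref{eq:cons} gives (i) for $T+1$.

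If $T>k_0$, then $S_j(T+1)\ge S_j(T)\ge c(T-1)/w_{T-1}^2$ by \eqref{eq:SY}. If $T\le k_0$, use \eqref{eq:E3}. In both cases a datum kept in slot $T+1$ has $r_j^2\ge c/\Lambda_T^2$, which gives (ii). So $T+1$ is regular.

Now $\nu_t\Lambda_t$ is increasing and at most $Ct^{\alpha/2}/D$. Every $t$ for which $D^2t^{-\alpha}$ exceeds a large constant is therefore regular. Undoing the normalization in \eqref{eq:concl} proves \eqref{eq:lower} for CD-RLS-1.

\medskip
\textbf{CD-RLS-2 and CD-RLS-3 with $p=1$.} We return to the original units. By symmetry, assume $e_j(0)=D>0$. Write $K=K(1)$ and $R=E[h^2]$, and choose $\eta>0$ with $\tau^2R/(1-\alpha')>(1+3\eta)^2K^2$. The strong law and summation by parts give
\[
t^{\alpha'-1}\sum_{k=2}^th_j^2(k)k^{-\alpha'}\to\frac{R}{1-\alpha'}\quad\text{almost surely.}
\]
Hence there are constants $C$ and $k_0\ge2$ such that, with probability at least $1/2$, we have $|\epsilon_j(t)|\le\nu_t:=C\sqrt{\ln(t+1)}$ for all $j,t$, and
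\begin{equation}\label{eq:slln}
\frac{\tau^2}{t-1}\sum_{k=2}^th_j^2(k)k^{-\alpha'}\ge(1+3\eta)^2K^2t^{-\alpha'}\qquad\text{for all $j$ and }t\ge k_0.
\end{equation}

When node $j$ keeps its datum, $\Phi_j(t)e_j(t)$ equals $(\Phi_j(t-1)-\rho|\mathcal N_j|)e_j(t-1)+h_j(t)\epsilon_j(t)$ plus $\rho$ times a sum of earlier errors of its neighbors. Note that $|\mathcal N_j|\le\lambda_{\max}(\bL)$. If all earlier errors are positive, it follows that
\begin{equation}\label{eq:scalar}
e_j(t)\ge f(\Phi_j(t-1))\,e_j(t-1)-\gamma K\nu_t,\qquad f(\phi):=\frac{\phi-\omega/\gamma}{\phi+K^2}.
\end{equation}
The function $f$ increases from $f_0:=f(1/\gamma)>0$ to $1$.

We maintain a level $A$, initially $D$, such that $e_j(k-1)\ge Ak^{-\alpha'/2}$ for all $j$ and $1\le k\le t$. Put $z:=At^{-\alpha'/2}$, and suppose that $\nu_t/z$ is below a small constant. A node that censors in slot $t$ has $e_j(t)\ge z$. If node $j$ keeps its datum and $t\ge k_0$, then \eqref{eq:slln} and the triangle inequality in \eqref{eq:var} give
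\[
|h_j(t)|\,e_j(t-1)\ge\tau\hat\sigma_j(t)-\nu_t\ge(1+3\eta)Kz-(1+\tau)\nu_t\ge(1+2\eta)Kz .
\]
In particular, $e_j(t-1)\ge(1+2\eta)z$. By \eqref{eq:scalar}, $e_j(t)\ge z$ unless both
\[
f(\Phi_j(t-1))<\frac{1+\eta}{1+2\eta}\qquad\text{and}\qquad e_j(t-1)<\frac{2z}{f_0}.
\]
In this exceptional case, $\Phi_j(t-1)\le C$ and $|h_j(t)|\ge f_0K/2$. By \eqref{eq:phi}, it can occur only a bounded number of times.

In exceptional slots, and in slots $t<k_0$, we still have $e_j(t)\ge f_0z/2$ for all $j$. There we multiply $A$ by $f_0/2$, and the induction continues. Thus $A\ge cD$ throughout. The required smallness of $\nu_t/z$ therefore holds as long as $D^2t^{-\alpha}\ge C$, which completes the proof. \hfill$\square$

\section{Proofs of Theorem \ref{thm:upper} and Proposition \ref{prop:cap}}\label{app:upper}

Rule \eqref{eq:rule} is equivalent to $|r_j(k)|>\theta_j(k)$, where $\theta_j(k)$ is determined by the past. Specifically, $\theta_j(1)=\tau\hat\sigma_j(1)$, $\theta_j(k)=\infty$ for $2\le k\le1+\tau^2$, and
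\begin{equation}\label{eq:theta}
\theta_j^2(k)=\frac{\tau^2S_j(k-1)}{k-1-\tau^2}\qquad(k>1+\tau^2).
\end{equation}
Fix a horizon $t\ge2$, and put $\ell:=\ln t$ and $M:=D^2+\ell^2$. ``With high probability'' means with probability at least $1-Ct^{-6}$.

By Lemma \ref{lem:energy}, $V_t\le V_0+\sum_{k\le t}\sum_j\epsilon_j^2(k)$ always. So we may assume that $t$ exceeds a large constant. By Cauchy--Schwarz, the same bound shows that an event of probability $Ct^{-6}$ contributes at most $C(1+D^2)/t^2$ to $\MSD(t)$.

\textbf{Stage 1 (the energy stays small).} This stage holds for any thresholds determined by the past, and hence for every $\tau$. Lemma \ref{lem:energy} gives
\[
V_k-V_{k-1}\le\sum_j\big[X_j(k)+2c_j(k)m_j(k)\epsilon_j^2(k)\big],\qquad X_j(k):=\frac{c_j(k)[\epsilon_j^2(k)-r_j^2(k)]}{1+2m_j(k)}.
\]
Condition on the past and on the regressors of slot $k$, and put $y=\h_j^T(k)\be_j(k-1)$. The quantity $\exp((\epsilon_j^2-r_j^2)/(2\sigma_j^2))$ is the likelihood ratio of $\mathcal N(y,\sigma_j^2)$ to $\mathcal N(0,\sigma_j^2)$. Thus
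\[
E\exp\Big(\frac{c_j(\epsilon_j^2-r_j^2)}{2\sigma_j^2}\Big)=\Pr(|\epsilon_j-y|\le\theta_j)+\Pr(|\epsilon_j|>\theta_j)\le1,
\]
because a centered interval has the largest Gaussian measure among intervals of its length. With $\bar\sigma:=\max_j\sigma_j$, Jensen's inequality gives $E\exp(X_j/(2\bar\sigma^2))\le1$ and $EX_j\le0$, both conditionally. Using \eqref{eq:logdet} and $E\max_{j,\,k\le t}\epsilon_j^2(k)\le C\ell$, we get
\begin{equation}\label{eq:EV}
EV_t\le V_0+2\sum_{k\le t}\sum_jE[c_j(k)m_j(k)\epsilon_j^2(k)]\le CM .
\end{equation}

The nodes are conditionally independent, so $\exp(\sum_{i\le k}\sum_jX_j(i)/(2\bar\sigma^2))$ is a supermartingale. Its maximal inequality, standard Gaussian tail bounds and \eqref{eq:logdet} show that, with high probability, for all $j$ and $k\le t$,
\begin{equation}\label{eq:good}
\epsilon_j^2(k)\le C\ell,\qquad\sum_{i\le k}\epsilon_j^2(i)\le C(k+\ell),\qquad V_k\le CM,\qquad\sum_{i\le k}W(i)\le C(M+k).
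\end{equation}
The last bound follows from the second and Lemma \ref{lem:energy}.

\textbf{Stage 2 (an upper bound on the thresholds).} Choose $a$, $\kappa'\in(0,\kappa)$ and $\eta\in(0,1)$ with
\[
(1+\eta)^2\tau^2/\kappa'^2<a<1-\alpha .
\]
Fix $j$. Put $y_i:=\|\be_j(i-1)\|_{\bR}^2$ and $\mathcal O:=\{i:\kappa'^2y_i>\theta_j^2(i)\}$. We apply Lemma \ref{lem:conc} twice, with $x=6\ell$. Each time, the variables are multiplied by $1\{V_{i-1}\le CM\}$. This bounds them by $CM$ and changes nothing on the event \eqref{eq:good}.

A hit in a slot $i\in\mathcal O$ is kept and gives $W(i)\ge cy_i$. Apply Lemmas \ref{lem:conc} and \ref{lem:hit} to $y_i1\{i\in\mathcal O,\text{ hit at }j\}$. With high probability, for all $k\le t$,
\[
\sum_{i\le k,\ i\in\mathcal O}y_i\le C\sum_{i\le k}W(i)+CM\ell\le C(M\ell+k).
\]
Next, $r_j^2\le(1+\eta)(\h_j^T\be_j)^2+C\epsilon_j^2$. Applying Lemma \ref{lem:conc} to $[\h_j^T(i)\be_j(i-1)]^2$ gives, with high probability, for all $k\le t$,
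\[
S_j(k)\le(1+\eta)^2\sum_{i\le k}y_i+C(M\ell+k).
\]
If $i\notin\mathcal O$ and $i$ exceeds a constant, then $(1+\eta)^2y_i\le aS_j(i-1)/i$ by \eqref{eq:theta}. The finitely many earlier slots have $y_i\le CM$. Hence both $S_j(k)$ and $\sum_{i\le k}y_i$ are at most
\[
F(k):=C(M\ell+k)+a\sum_{i=2}^k\frac{S_j(i-1)}i .
\]
It follows that $F(k)\le(1+a/k)F(k-1)+C$. Since $\prod_{l=i+1}^k(1+a/l)\le(k/i)^a$ and $a<1$, we obtain $F(k)\le C(M\ell k^a+k)$.

Put $\Gamma:=M\ell\,t^{a-1}$, a deterministic number. We have shown that, with high probability,
\begin{equation}\label{eq:window}
\max_j\max_{t/2\le k\le t}\theta_j^2(k)\le C(1+\Gamma),\qquad\min_{t/2\le k\le t}\|\be(k)\|^2\le C(1+\Gamma).
\end{equation}

\textbf{Stage 3 (the case $\Gamma\le1$).} By \eqref{eq:window}, the thresholds in $[t/2,t]$ are at most a constant $\Theta$. Every datum in these slots with $|\epsilon_j(k)|>\Theta$ and $\epsilon_j(k)\h_j^T(k)\be_j(k-1)\le0$ is then kept. Given the past and the regressor, this condition has probability at least $Q(\Theta/\sigma_j)$.

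Let $\bG_j$ be the sum of $\h_j(k)\h_j^T(k)$ over these data. For each fixed unit vector $\bu$, Lemma \ref{lem:conc} gives $\bu^T\bG_j\bu\ge ct$ with high probability. Since $\|\bG_j\|\le H^2t$, a finite net of constant mesh extends the bound to all unit vectors. So, with high probability,
\begin{equation}\label{eq:PE}
\bPhi(t)\succeq ct\,\bI .
\end{equation}

\textbf{Stage 4 (the case $\Gamma>1$).} Here $\bPhi(t)$ may be badly conditioned, and \eqref{eq:window} controls the error at only one time in the window. We show that, with high probability,
\begin{equation}\label{eq:last}
\|\be(t)\|^2\le C\ell^2\Gamma .
\end{equation}

In slot $k$, select the first node with the largest $\|\be_j(k-1)\|$. Let $\tilde\h_k\in\mathbb R^{Jp}$ be its regressor, padded with zeros. Call $k$ \emph{marked} if this node has a hit. In a marked slot, its innovation has magnitude at least
\begin{equation}\label{eq:marked}
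|\tilde\h_k^T\be(k-1)|\ge\zeta\|\be(k-1)\|,\qquad\zeta:=\kappa'\sqrt{\lambda_{\min}(\bR)/J}.
\end{equation}
Apply Lemmas \ref{lem:conc} and \ref{lem:hit} from each starting time, with $x=7\ell$. With high probability, every interval of $N\ge C\ell$ slots in $[1,t]$ contains at least $qN/4$ marked slots. We argue deterministically on this event, intersected with \eqref{eq:good} and \eqref{eq:window}.

Choose $B_0^2=C\ell\Gamma$ so large that, on $[t/2,t]$, all thresholds are at most $\zeta B_0$, all noise samples have magnitude at most $B_0$, and $\min_k\|\be(k)\|\le B_0$. Consider the following statement, in which $C_i$ is a constant.

\smallskip\noindent$\mathcal P_i$: \emph{There are a time $s\in[t/2,t]$, a number $B\in[B_0,C_iB_0]$ and an orthogonal projector $\bPi$ of rank $i$ on $\mathbb R^{Jp}$ such that $\|\be(s)\|\le B$ and $\|\bPi\be(k)\|\le\zeta B/(2H)$ for all $k\in[s,t]$.}\smallskip

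Statement $\mathcal P_0$ holds. We show that $\mathcal P_i$ implies either \eqref{eq:last} or $\mathcal P_{i+1}$. As the rank cannot exceed $Jp$, this proves \eqref{eq:last}.

Assume $\mathcal P_i$. We may move $s$ forward to the last time, up to $t$, at which $\|\be(s)\|\le B$. Put $N:=t-s$. Lemma \ref{lem:energy} with $\z=\be(s)$ gives
\begin{equation}\label{eq:local}
\|\be(k)-\be(s)\|_{\bPhi(k)}^2+\sum_{l=s+1}^kW(l)\le CNB^2\qquad(s\le k\le t).
\end{equation}
If $N\le C\ell$, then \eqref{eq:last} follows.

Otherwise, let $k_1:=s+\lceil N/2\rceil$. Each of the intervals $(s+1,k_1]$ and $(k_1,t]$ contains at least $cN$ marked slots. In these slots $\|\be(k-1)\|>B$, so the selected datum is kept by \eqref{eq:marked}. With $\bPi^\perp:=\bI-\bPi$, we also have
\[
\zeta\|\be(k-1)\|\le\zeta B/2+\|\bPi^\perp\tilde\h_k\|\,\|\be(k-1)\|,
\]
so that $\|\bPi^\perp\tilde\h_k\|\ge\zeta/2$.

Let $\bG$ be the sum of $\tilde\h_k\tilde\h_k^T$ over the marked slots of the first interval. Then $\|\bG\|\le H^2N$, $\operatorname{tr}(\bPi^\perp\bG\bPi^\perp)\ge cN$, and $\bG\preceq\bPhi(k)$ for $k\ge k_1$. Choose a unit vector $\bu$ with $\bPi\bu=\mathbf 0$ and $\bu^T\bG\bu\ge cN$, and put $\bg:=\bG\bu/N$. Then $\|\bg\|\le H^2$ and $\|\bPi^\perp\bg\|\ge\bu^T\bg\ge c$. By \eqref{eq:local}, for $k\in[k_1,t]$,
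\[
|\bg^T(\be(k)-\be(s))|\le N^{-1}\|\bu\|_{\bG}\,\|\be(k)-\be(s)\|_{\bG}\le CB .
\]
Hence $|(\bPi^\perp\bg)^T\be(k)|\le|\bg^T\be(k)|+H^2\|\bPi\be(k)\|\le CB$. Let $\bPi'$ project onto the span of $\bg$ and the range of $\bPi$. It has rank $i+1$, and $\|\bPi'\be(k)\|\le CB$ on $[k_1,t]$.

Finally, each marked slot $k$ of the second interval has $W(k)\ge c\|\be(k-1)\|^2$. By \eqref{eq:local}, one of them has $\|\be(k-1)\|\le CB$. So $\mathcal P_{i+1}$ holds with the time $k-1\ge k_1$, the projector $\bPi'$, and a large constant multiple of $B$.

\textbf{Stage 5 (expectations).} Since $t$ is large, $\ell^3t^{a-1}\le1/2$. If $\Gamma>1$, this forces $D^2\ge\ell^2$. Then \eqref{eq:last} gives
\[
\MSD(t)\le CD^2\ell^3t^{a-1}\le CD^2t^{-\alpha}.
\]
If $\Gamma\le1$, then \eqref{eq:PE} gives $\MSD(t)\le C(EV_t+1+D^2)/t$, and it remains to sharpen \eqref{eq:EV}.

There is a time $t_D\le(2+D)^C$ such that Stage 3 applies at every horizon $k\ge t_D$. For these $k$, $E\|\bPhi^{-1}(k)\|\le C/k$, and so $E[m_j(k+1)\epsilon_j^2(k+1)]\le C/k$. The slots up to $t_D$ contribute at most $C\ln^2(t_D+1)\le C(1+D^2)$ to the sum in \eqref{eq:EV}. Thus $EV_t\le C(D^2+\ell)$, and
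\begin{equation}\label{eq:fixed}
\MSD(t)\le C\,\frac{D^2+\ln t}{t}\qquad\text{whenever }\Gamma\le1,\text{ in particular for }t\ge t_D .
\end{equation}
The two cases together prove \eqref{eq:upper}. \hfill$\square$

\begin{proof}[Proof of Proposition \ref{prop:cap}]
The thresholds are now $\tau\sigma_j$ or $\min\{\theta_j(k),\tau\sigma_{\rm cap}\}$. They are determined by the past and bounded by a constant. So Stage 1 applies, and Stage 3 applies at every large horizon, whatever $\tau$ and $D$ are. The argument for \eqref{eq:fixed}, with a constant $t_D$, gives the claim.
\end{proof}

\section{Proof of Theorem \ref{thm:stall}}\label{app:stall}

Both parts rest on the following lemma.

\begin{lemma}\label{lem:trap}
For each $\eta\in(0,1)$ there are $\eta_1,c,M_0>0$ with the following property. Let $M\ge M_0$, and suppose that $\|\be_j(1)-M\bv\|\le\eta_1M$ for all $j\in\cJ$. Then, with conditional probability at least $c$ given slot 1, $\|\be(k)\|\ge M/2$ for all
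\[
1\le k\le t_M:=\exp\Big(\frac{(1-\eta)\Delta^2M^2}{2\sigma_\cJ^2}\Big).
\]
\end{lemma}

\begin{proof}
Take $\eta_1\in(0,1)$ small, and require the following for all $j\in\cJ$:
\begin{gather*}
\frac1{k-1}\sum_{i=2}^k[\h_j^T(i)\bv]^2\ge(1-\eta_1)^2\|\bv\|_{\bR}^2\quad\text{and}\quad\frac1{k-1}\sum_{i=2}^k\epsilon_j^2(i)\le\eta_1^2M^2\qquad(k\ge2),\\
|\epsilon_j(k)|\le(1-\eta/2)\Delta M\qquad(2\le k\le t_M).
\end{gather*}
The first condition says that independent random walks with positive drift stay nonnegative. It has positive probability, independent of $M$. The second has probability tending to one as $M\to\infty$, by the strong law. So does the third, by a union bound, since $(1-\eta/2)^2>1-\eta$. All three hold with probability at least $c$.

On this event, suppose that the nodes in $\cJ$ keep nothing in slots $2,\dots,k-1$. Then
\begin{equation}\label{eq:stay}
\|\be_j(i)-M\bv\|\le C\eta_1M\qquad(j\in\cJ,\ 1\le i\le k-1),
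\end{equation}
with $C$ independent of $\eta_1$. For CD-RLS-2 and CD-RLS-3, this holds because the node does not move. For CD-RLS-1, it follows from Lemma \ref{lem:energy} with $\z_j=M\bv$ for all $j$, since then $\|\z\|_{\bL}=0$.

If $2\le k\le t_M$, the triangle inequality now gives
\begin{align*}
|r_j(k)|&\le M\big[K(\bv)+(1-\eta/2)\Delta+C\eta_1\big]=M\big[\tau\|\bv\|_{\bR}-\eta\Delta/2+C\eta_1\big],\\
\tau\hat\sigma_j(k)&\ge M\big[\tau\|\bv\|_{\bR}-C\eta_1\big].
\end{align*}
For small $\eta_1$, slot $k$ is therefore censored at every node of $\cJ$. By induction this holds up to $t_M$, and \eqref{eq:stay} gives the claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:stall}]
Since $\bdelta_j(0)=\mathbf 0$, a node that keeps its first datum has
\begin{equation}\label{eq:first}
\be_j(1)=\big[\bI_p+\gamma\h_j(1)\h_j^T(1)\big]^{-1}\big[\be_j(0)+\gamma\h_j(1)\epsilon_j(1)\big].
\end{equation}

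(a) As $\bR\succ\mathbf 0$, the support of $\h$ contains a point $\h_\circ$ with $\h_\circ^T\bv\ne0$. Take $\s(0)-\s_0=M(\bI_p+\gamma\h_\circ\h_\circ^T)\bv$, so that $M$ is a constant multiple of $D$. With probability at least $c$, every $\h_j(1)$ lies in a fixed small neighborhood of $\h_\circ$ and every $|\epsilon_j(1)|\le1$. For large $M$ the first data are then kept, and \eqref{eq:first} gives the hypothesis of Lemma \ref{lem:trap}. Apply the lemma with $\eta=1/2$.

(b) Fix $\eta\in(0,1)$ and choose $M$ so that $t_M=t$. For each $j\in\cJ$, require that $\h_j(1)$ lie in a fixed small neighborhood of $\h_\circ:=\gamma^{-1/2}\bv$, and that
\[
2M/\sqrt\gamma\le\epsilon_j(1)\le2M/\sqrt\gamma+1 .
\]
As $t\to\infty$, this event has probability
\[
\exp\Big(-(1+o(1))\sum_{j\in\cJ}\frac{2M^2}{\gamma\sigma_j^2}\Big)=t^{-\beta/(1-\eta)+o(1)}.
\]
Since $\s_0$ is fixed, these data are kept when $t$ is large. Moreover, $(\bI_p+\gamma\h_\circ\h_\circ^T)^{-1}\gamma\h_\circ=\sqrt\gamma\,\bv/2$, so \eqref{eq:first} again gives the hypothesis of Lemma \ref{lem:trap}. Hence $\Pr(\|\be(t)\|\ge1)\ge t^{-\beta/(1-\eta)-o(1)}$. Letting $\eta\downarrow0$ proves \eqref{eq:beta}.
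\end{proof}

\end{document}
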